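# On-Policy Imitation Latches Too: Exact Phase Transitions for Divergence Matching with Unobserved Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitator that cannot see the expert's context may *latch*: it commits to an early guess and ignores the feedback that refutes it. Swamy et al. (2022) attribute this effect to off-policy training. In a causal bandit, they observe a phase transition for behavioral cloning and prove that on-policy matching of a suitable moment avoids it. We show that this guarantee does not extend to unrestricted discriminators. In the same bandit, we determine exactly when a policy that minimizes an $f$-divergence between its own histories and the expert's latches. The divergence enters through a single tail exponent $\alpha$. Every minimizer has a positive long-run imitation gap if $\alpha I_{\rm act}>I_{\rm obs}$, and none does otherwise, where $I_{\rm act}$ and $I_{\rm obs}$ are explicit information rates of actions and feedback. Consequently, the Jensen–Shannon objective of GAIL has *exactly the same* phase diagram as behavioral cloning. A least-squares discriminator fails on strictly more instances, matching all bounded moments fails on every instance, and reverse KL fails on none. The loss can approach that of random guessing. At finite horizons, the optimum of GAIL's objective stays latched for a constant fraction of the episode with constant probability.

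## 1 Introduction

When an expert acts on privileged information, a learner can try to infer that information from its own history. Behavioral cloning (BC) does this badly, because it reads its own past actions as evidence about the context (Ortega et al., 2021). Swamy et al. (2022) propose on-policy training as the remedy, either with expert queries, as in DAgger (Ross et al., 2011), or with rollouts alone, as in GAIL (Ho and Ermon, 2016). They describe both families as consistent regardless of the problem's parameters.

Their theorem for rollouts assumes that some policy asymptotically matches every moment available to the discriminator. In their causal bandit, they verify this for one hand-built moment that estimates the reward. A practitioner who does not know the reward would instead give the history to an expressive discriminator. No learner can fool such a discriminator completely, since the learner's first few actions are uninformed. One might hope that the best learner pays this one-time cost and then follows the feedback.

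We prove that it often does not. Correcting a mistake reveals that the trajectory is not the expert's. Persisting leaves a small chance that the feedback so far was bad luck, and many divergences prefer that gamble.

We make three contributions:

1. We find the exact phase boundary, including the critical case, for a family of divergences that runs from reverse KL to total variation. The boundary holds for *every* minimizer.
2. We show that the known separation can vanish or reverse. GAIL's objective fails exactly where BC fails, and other on-policy objectives fail where BC succeeds. As the expert becomes deterministic, every objective in the family except reverse KL falls to chance level.
3. We prove finite-horizon versions, including one for the time-averaged occupancy objective that GAIL uses.

These failures occur with unlimited demonstrations, unlimited interaction and exact optimization. We first place them among earlier results.

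## 2 Related Work

The causal bandit and the explanation of latching by confounding are due to Ortega et al. (2021). Swamy et al. (2022) add the long-run criterion that we use, the guarantees for moment matching, and the experimental phase diagram of BC. Vuorio et al. (2024) observe that BC's failure depends on the balance between evidence from actions and from dynamics, and they study this balance numerically. They propose a variational alternative to inverse reinforcement learning, motivated by the instability of adversarial training. We show that the adversarial optimum itself can be wrong.

Ghasemipour et al. (2019) and Ke et al. (2020) organize imitation learning by $f$-divergences, and Li and Farnia (2023) classify divergences by how strongly they seek modes. More recently, Agrawal et al. (2026) show that $f$-divergence self-distillation updates need not improve reward. Poddar et al. (2026) show that per-step supervision from a privileged teacher can produce inefficient exploration. To our knowledge, no earlier work determines the long-run behavior of an optimal on-policy divergence matcher under a hidden context.

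BC is a misspecified posterior sampler, and such samplers can be analyzed through the drift of their log-odds (Esponda et al., 2021; Dai et al., 2026). We borrow this drift viewpoint, and we regard the BC boundary alone as a natural consequence of it. The new difficulty is that the other minimizers come with no update rule. They are defined only as solutions of an infinite-dimensional convex program.

## 3 The Latching Effect in On-Policy Imitation Learning

**Problem 3.1 (Causal bandit; Ortega et al., 2021).** There are $K\ge2$ arms, and a hidden context $z$ is drawn uniformly from $[K]$. The unobserved reward is $1$ for arm $z$ and $0$ otherwise. After each pull, the learner sees the reward bit, flipped independently with probability $\epsilon_{\rm obs}$. In context $c$, the expert $\pi_c$ pulls arm $c$ with probability $p=1-\epsilon_{\rm exp}$ and each other arm with probability $q=\epsilon_{\rm exp}/(K-1)$.

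Throughout, we assume $0<q<p$ and $\epsilon_{\rm obs}\in(0,1)\setminus\{1/2\}$. Define

$$\lambda=\log\frac pq,\qquad \omega=(1-2\epsilon_{\rm obs})\log\frac{1-\epsilon_{\rm obs}}{\epsilon_{\rm obs}},\qquad I_{\rm act}=(p-q)\lambda,\qquad I_{\rm obs}=(p+q)\omega .$$

A policy maps each history $h_t=(a_1,o_1,\dots,a_t,o_t)$ of arms and feedback to a distribution over arms. Write $P^\pi_z$ for the law of policy $\pi$ in context $z$, and $P^j_z$ when $\pi=\pi_j$. The discriminator compares $P^\pi=\frac1K\sum_zP^\pi_z$ with $P^E=\frac1K\sum_zP^z_z$.

Following Swamy et al., the average imitation gap is
$$\mathrm{AIG}(\pi,T)=p-\frac1T\sum_{t\le T}\Pr(a_t=z).$$
A policy is *asymptotically value equivalent* (AVE) if this gap tends to $0$. An episode *settles on $j$* if its arm frequencies converge to $\pi_j$. It *latches* if it settles on some $j\ne z$.

**Definition 3.2 (Objectives).** For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ and $f(0):=f(0+)$, let

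$$D_T(\pi)=\mathbb E^E f\!\left(\frac{P^\pi(h_T)}{P^E(h_T)}\right),\qquad \bar D_T=\frac1T\sum_{t=1}^TD_t,\qquad D_\infty=\lim_T D_T=\lim_T\bar D_T .$$

The limits exist because $D_T$ is nonnegative and nondecreasing in $T$. The objective $D_T$ compares whole episodes, while $\bar D_T$ compares occupancy measures over histories.

**Definition 3.3 (Index).** When $f'(\infty)<\infty$, put $g(u)=f'(\infty)-f'(u)$, using right derivatives. We say that $f$ has *index* $\alpha\in(0,\infty)$ if, for some $C\ge1$,

$$g(u)\le Cu^{-\alpha}\quad(u>0),\qquad g(u)\ge u^{-\alpha}/C\quad(u\ge1).$$

We assign index $0$ to reverse KL and index $\infty$ to total variation.

| Divergence | $f(u)$ | $g(u)$ | $\alpha$ |
|---|---|---|---|
| Reverse KL | $u\log u$ | n/a | $0$ |
| Squared Hellinger | $(\sqrt u-1)^2$ | $u^{-1/2}$ | $1/2$ |
| Forward KL (BC) | $-\log u$ | $1/u$ | $1$ |
| Jensen–Shannon (GAIL) | $u\log u-(1+u)\log\frac{1+u}2$ | $\log(1+1/u)$ | $1$ |
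| Triangular (least-squares discriminator) | $(u-1)^2/(u+1)$ | $4/(1+u)^2$ | $2$ |
| Total variation (all bounded moments) | $\lvert u-1\rvert$ | $2\cdot\mathbf 1[u<1]$ | $\infty$ |

Forward KL differs from the log-loss on demonstrations by a constant, so its minimizer is BC at every horizon. For total variation, $D_\infty$ is the error $\epsilon_{\rm rew}(\infty)$ of Swamy et al. when the moment class consists of all $[-1,1]$-valued functions of the history.

## 4 A Tempered-Posterior Perspective on the Latching Effect

For a history $h$, define

$$m(h)=\prod_i\pi(a_i\mid h_{i-1}),\qquad e_c(h)=\prod_i\pi_c(a_i),\qquad \ell_c(h)=\prod_i\Pr(o_i\mid a_i,c),$$

and set $w_c=e_c\ell_c$ and $Z_c=m/e_c$. The correct posterior over contexts is proportional to $\ell_c$. BC's posterior is proportional to $w_c$.

Let $G(u)=f'(\infty)u-f(u)$, a concave function with derivative $g$. Lemma A.1 shows that minimizing $D_\infty$ amounts to maximizing $\sum_c\mathbb E^c_c\,G(Z_c(\infty))$.

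The rest of this section is a heuristic reading of that identity. At $h$, the learner divides its mass $m(h)$ among the experts it could go on to imitate. Extra mass for expert $c$ is worth about

$$\ell_c\,g(Z_c)\;\asymp\;m^{-\alpha}\,e_c^{\alpha}\,\ell_c .$$

The learner should therefore follow the leader of a *tempered* posterior $e_c^\alpha\ell_c$, in which its own actions count as evidence with weight $\alpha$. While it imitates a wrong expert $j$, its actions favor $j$ over $z$ at rate $\alpha I_{\rm act}$, and the feedback favors $z$ at rate $I_{\rm obs}$. The larger rate should win.

## 5 The Limits of Distribution Matching

### 5.1 The Exact Phase Transition

Our main result confirms this prediction.

**Theorem 5.1.** *Let $f$ have index $\alpha\in[0,\infty]$. Then $D_\infty$ has a minimizer. Under every minimizer $\pi$, the episode almost surely settles, and*

$$\lim_{T\to\infty}\mathrm{AIG}(\pi,T)=(p-q)\Pr(\text{latch}).$$

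*This limit is zero if $\alpha I_{\rm act}\le I_{\rm obs}$ and strictly positive if $\alpha I_{\rm act}>I_{\rm obs}$.*

In words, consistency depends on the objective only through its tail. Whether the objective needs rollouts plays no role.

**Corollary 5.2.** *The Jensen–Shannon minimizers are AVE exactly when BC is. If $I_{\rm act}\le I_{\rm obs}<2I_{\rm act}$, then BC is AVE and no triangular minimizer is. No total variation minimizer is AVE on any instance, whereas every reverse KL minimizer is AVE on every instance.*

For example, take $K=5$ and $\epsilon_{\rm exp}=0.1$. At $\epsilon_{\rm obs}=0.1$ we have $I_{\rm obs}/I_{\rm act}\approx0.52$, so Hellinger succeeds while BC and GAIL latch. At $\epsilon_{\rm obs}=0.01$ the ratio is about $1.33$, so BC succeeds while the least-squares discriminator latches.

The corollary marks the limit of Theorem 5.7 of Swamy et al. That theorem assumes that the matching error can be driven to zero, which fails for the class of all bounded moments. Yet this class contains the moment from their Corollary 5.8, and posterior sampling converges to the expert exponentially fast (Appendix A.3). *Their assumption therefore cannot be weakened to require only a sufficient moment class and a policy that asymptotically acts like the expert.*

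The resulting loss can be as large as that of guessing.

**Theorem 5.3.** *Fix $K$, $\epsilon_{\rm obs}$, and $f$ of index $\alpha\in(0,\infty]$. As $\epsilon_{\rm exp}\to0$, uniformly over minimizers of $D_\infty$, the episode settles on its first arm with probability tending to $1$. Hence $\lim_T\mathrm{AIG}(\pi,T)\to1-1/K$.*

### 5.2 Finite Horizons

The same boundary appears when we optimize first and then let the horizon grow.

**Theorem 5.4.** *Let $f$ have index $\alpha$.*

*(a) Suppose $\alpha I_{\rm act}\le I_{\rm obs}$. If $\pi_T$ minimizes $D_T$ or $\bar D_T$ up to an error $o(1)$, then $\mathrm{AIG}(\pi_T,T)\to0$.*

*(b) Suppose $\alpha I_{\rm act}>I_{\rm obs}$. Let $\pi_T$ minimize $D_T$ with $f(0)<\infty$, or minimize $\bar D_T$ with $f$ the Jensen–Shannon generator. There are $\kappa,\rho>0$ such that, for all large $T$, with probability at least $\rho$ the correct arm receives at most a $q+o(1)$ fraction of the first $\lfloor\kappa T\rfloor$ pulls.*

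In words, below the boundary approximate optimization suffices. Above it, exact optimization produces latches of linear length, although the context can be identified with high confidence in a constant number of steps. All proofs are in Appendix A.

## 6 Conclusion

Interaction with the environment does not by itself prevent latching. With an unrestricted discriminator, an index-$\alpha$ objective is consistent in the causal bandit exactly when $\alpha\le I_{\rm obs}/I_{\rm act}$. Within this family, only reverse KL is safe on all instances.

Our negative results concern exact, unregularized optima with full histories. They do not cover short discriminator windows or particular training dynamics. At finite horizons, we prove latching for a constant fraction of the episode, and for the occupancy objective we prove it only for Jensen–Shannon.

## A Proofs

### A.1 Preliminaries

The set of policies is compact under pointwise convergence, and $D_\infty=\sup_TD_T$ is lower semicontinuous. Minimizers therefore exist.

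We often modify a policy through its weights. A function $m\ge0$ comes from a policy exactly when $m(\emptyset)=1$, the value $m(ha):=m(hao)$ does not depend on $o$, and $\sum_am(ha)=m(h)$.

Except where reverse KL is named, $f$ has positive index. Let $\beta=\alpha$ if $\alpha<\infty$. For total variation, $\beta$ may be any positive number. In both cases $g(u)\le Cu^{-\beta}$, $g>0$ on $(0,1)$, and $G$ is concave and nondecreasing with $G(u)=o(u)$. Define

$$S_c=\beta\log e_c+\log\ell_c,\qquad M_j=S_j-\max_{c\ne j}S_c,\qquad \nu=\frac1{1+\beta},\qquad \mu=q\min(\epsilon_{\rm obs},1-\epsilon_{\rm obs}).$$

We use the identities $w_cZ_c=m\ell_c$ and $\ell_cZ_c^{-\beta}=m^{-\beta}e^{S_c}$, and the bound $P^j_z(h_t)\ge\mu^t$. We abbreviate $Z_c(h_t)$ to $Z_c(t)$, and similarly for other functions of the history. The history $h_t$ generates $\mathcal F_t$.

Under $P^j_z$, each $S_j-S_c$ with $c\neq j$ is a random walk with bounded, nonconstant increments. Its drift is

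$$\begin{cases}\beta I_{\rm act}+I_{\rm obs},& j=z,\\ \beta I_{\rm act}-I_{\rm obs},& c=z,\\ (p-q)(\beta\lambda-\omega),& z\notin\{j,c\}.\end{cases}\tag{1}$$

The third drift exceeds the second by $2q\omega$.

For *every* $z$, the martingale $Z_j(t)$ is the density of $P^\pi_z$ with respect to $P^j_z$ on $\mathcal F_t$. Let $F_j=\{\sup_tZ_j(t)<\infty\}$. Then $P^j_z(F_j)=1$, and the Lebesgue decomposition (Durrett, 2019, §4.3) gives

$$P^\pi_z(\mathcal E\cap F_j)=\mathbb E^j_z[Z_j(\infty);\mathcal E]\quad\text{for every event }\mathcal E.\tag{2}$$

Thus, $P^\pi_z$-almost surely, an episode in $F_j$ settles on $j$, and the events $F_j$ are disjoint. Also, $1/Z_j$ is a nonnegative $P^\pi_z$-supermartingale, so $Z_j\to\infty$ almost surely outside $F_j$.

**Lemma A.1 (Decoupling).** *For $T\le\infty$, let $W_T(\pi)=\frac1K\sum_c\mathbb E^c_cG(Z_c(T))$. Then $D_\infty=f'(\infty)-W_\infty$. If $f(0)<\infty$, there is $\gamma>0$ such that $D_T=f'(\infty)-W_T+O(e^{-\gamma T})$, uniformly in $\pi$.*

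*Proof.* Let $L_t=P^\pi(h_t)/P^E(h_t)$, so that $D_t=f'(\infty)-\mathbb E^EG(L_t)$. For each $c$,

$$L_t=Z_c(t)R_c(t),\qquad R_c=\frac{\sum_{c'}\ell_{c'}/\ell_c}{\sum_{c'}w_{c'}/w_c}.$$

The factor $R_c$ does not depend on $\pi$. By Hoeffding's inequality, $|R_c(t)-1|$ is exponentially small outside an event $\mathcal B_t$ of exponentially small $P^c_c$-probability. In particular, $L_\infty=Z_c(\infty)$ holds $P^c_c$-almost surely.

For any concave nondecreasing $\Phi$ with $\Phi(u)=o(u)$,

$$\mathbb E^E\Phi(L_t)\downarrow\mathbb E^E\Phi(L_\infty).\tag{3}$$

Indeed, Jensen's inequality and $\mathbb E^E[L_\infty\mid\mathcal F_t]\le L_t$ give monotonicity and the lower bound. Fatou's lemma gives the upper bound, since $\Phi(L_t)^+$ is uniformly integrable. Taking $\Phi=G$ proves the first claim.

For the second claim, shift $G$ so that $G(0)=0$. Concavity gives $|G(ZR)-G(Z)|\le|R-1|G(Z)$ and $\mathbb E^c_cG(Z_c)\le G(1)$. This handles the complement of $\mathcal B_t$. On $\mathcal B_t$, use $G(u)=O(1+u^r)$ with $r=\max(1-\beta,1/2)$, and apply Hölder's inequality with $\mathbb E^c_cZ_c=1$ and $\mathbb E^c_cL_t\le K$. ∎

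### A.2 Optimal Policies Follow the Leader

We measure the distance between $\pi(\cdot\mid h)$ and $\pi_j$ by the Jensen gap

$$\Delta_j(h)=G(Z_j(h))-\sum_a\pi_j(a)\,G(Z_j(ha))\ge0 .$$

This is the expected one-step decrease of $G(Z_j)$ under $P^j_z$, whatever the true context $z$ is. That invariance lets us transfer optimality in context $j$ to behavior in context $z$.

**Lemma A.2 (Exchange).** *Let $\pi$ minimize $D_\infty$, let $m(h)>0$, and put $U_c=\mathbb E^c_c[G(Z_c(\infty))\mid h]$. For every positive probability vector $\theta$, we have at $h$*

$$\sum_cw_cU_c\ge\sum_cw_cG(\theta_cZ_c).\tag{4}$$

*If $M_j(h)\ge0$, then $\Delta_j\le C_1Z_j^{1-\beta}e^{-\nu M_j}$, where $C_1$ depends only on $C,\beta,K$.*

*Proof.* Change $\pi$ after $h$ so that it draws $c\sim\theta$ and follows $\pi_c$ forever. The new policy has $Z_c(\infty)\ge\theta_cZ_c(h)$ after $h$. The optimal value $W_\infty\ge G(1/K)$ is finite, so optimality gives (4).

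Jensen's inequality gives $U_c\le G(Z_c)-\Delta_c$. Hence

$$w_j\Delta_j\le\sum_cw_c\,[G(Z_c)-G(\theta_cZ_c)]\le m\sum_c\ell_c(1-\theta_c)\,g(\theta_cZ_c).$$

Take $\theta_c=\eta/K$ for $c\ne j$, with $\eta\le1/2$. Then

$$\Delta_j\le CZ_j^{1-\beta}\left[2^\beta\eta+K(K/\eta)^\beta e^{-M_j}\right].$$

The choice $\eta=\frac12e^{-\nu M_j}$ finishes the proof. ∎

**Lemma A.3 (Tracking).** *Let $\pi$ be any policy and $h$ a history of length $n$. Fix $0<u\le Z_j(h)$, $b\in(0,1)$, and $B>1$ with $s:=g(u)-g(Bu)>0$. Let $\tau\in[n,\infty]$ be a stopping time, let $\xi_t\ge0$ be adapted, and let $\Lambda,\varepsilon>0$. Suppose that, after $h$,*

$$\Delta_j(t)\le\Lambda Z_j(t)\xi_t\quad\text{whenever }t<\tau,\ Z_j(t)\ge bu,\ \xi_t\le\varepsilon .$$

*If $\mathcal E\in\mathcal F_\tau$ and $\sum_{n\le t<\tau}\xi_t\le\varepsilon$ on $\mathcal E$, then for every $z$,*

$$P^\pi_z(\mathcal E\mid h)\ge\frac u{Z_j(h)}\Big(1-b-B\,P^j_z(\mathcal E^c\mid h)\Big)-\frac{\Lambda\varepsilon}s .$$

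*Proof.* Define

$$H(x)=\frac1s\int_0^x\big(\min\{g(y),g(u)\}-g(Bu)\big)_+\,dy .\tag{5}$$

Then $\min(x,u)\le H(x)\le\min(x,Bu)$. Both $H$ and $G-sH$ are concave and nondecreasing, since their derivatives are nonnegative nondecreasing functions of $g$. So the Jensen gap of $H$ is at most $\Delta_j/s$.

Condition on $h$ throughout. Let $\sigma$ be the first $t\ge n$ at which $t=\tau$, or $Z_j(t)<bu$, or $\sum_{i=n}^t\xi_i>\varepsilon$. Changing measure term by term gives

$$\mathbb E^j_z\sum_{n\le t<\sigma}Z_j(t)\xi_t=Z_j(h)\,\mathbb E^\pi_z\sum_{n\le t<\sigma}\xi_t\le\varepsilon Z_j(h).$$

Summing the one-step decreases of the bounded process $H(Z_j)$, we obtain
$$\mathbb E^j_zH(Z_j(\sigma))\ge u-\Lambda\varepsilon Z_j(h)/s.$$
On $\mathcal E$, either $\sigma=\tau$ or $Z_j(\sigma)<bu$. Therefore

$$\mathbb E^j_zH(Z_j(\sigma))\le\mathbb E^j_z[Z_j(\tau);\mathcal E]+bu+Bu\,P^j_z(\mathcal E^c).$$

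The first term on the right is at most $Z_j(h)P^\pi_z(\mathcal E)$, where we use (2) on $\{\tau=\infty\}$. Rearranging gives the claim. ∎

We state the next lemma so that it also covers finite horizons. For a single policy and $T=\infty$, read $1/T=0$ and $\kappa T=\infty$.

**Lemma A.4 (Latching).** *Suppose $\beta I_{\rm act}>I_{\rm obs}$, and let $u=1/(2K)$. Let policies $\pi_T$ satisfy the following for some constants $\Lambda,\kappa_0>0$.*

- *(H1) For every $n$, $\liminf_TW_n(\pi_T)\ge G(1/K)$.*
- *(H2) For large $T$ and all $j$, $\Delta_j(t)\le\Lambda Z_j(t)\,(e^{-\nu M_j(t)}+1/T)$ whenever $t<\kappa_0T$, $Z_j(t)\ge u/4$ and $M_j(t)\ge0$.*

*Then there are $\kappa,\rho>0$ such that, for each large $T$, some pair $j\ne z$ satisfies*

$$\mathcal E\in\mathcal F_{\lfloor\kappa T\rfloor},\quad P^j_z(\mathcal E)\ge1-\rho\quad\Longrightarrow\quad P^{\pi_T}_z(\mathcal E)\ge\rho .$$

*Proof.* Let $d=G(1/K)-G(u)>0$. Choose constants in the following order.

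1. Take $\bar u\ge1$ such that $G(x)-G(u)\le dx/4$ for $x>\bar u$, and set $\delta=d/[4(G(\bar u)-G(u))]$.
2. Take $B$ with $s=g(u)-g(Bu)>0$, and then $\varepsilon\in(0,1)$ with $\Lambda\varepsilon/s\le u/(4\bar u)$. Set $\kappa=\min(\kappa_0,\varepsilon/2)$.
3. Take $A$ such that, from any $h$ with $M_j(h)\ge A$, the event $\sum_{t\ge|h|}e^{-\nu M_j(t)}\le\varepsilon/2$ has conditional $P^j_z$-probability at least $1-1/(8B)$. This is possible because all drifts in (1) are positive.
4. Take $n$ with $P^j_j(M_j(n)<A)<\delta$.

For large $T$, (H1) provides a $j$ with $\mathbb E^j_jG(Z_j(n))\ge G(u)+d/2$. Since $\mathbb E^j_jZ_j(n)=1$, step 1 gives $P^j_j(u\le Z_j(n)\le\bar u)\ge\delta$. Hence some $h$ of length $n$ has both $u\le Z_j(h)\le\bar u$ and $M_j(h)\ge A$.

Fix $z\ne j$ and set $\rho=\mu^n\min\{1/(8B),\,u^2/(4\bar u)\}$. If $P^j_z(\mathcal E)\ge1-\rho$, then $P^j_z(\mathcal E^c\mid h)\le1/(8B)$. Apply Lemma A.3 with $b=1/4$, $\tau=\lfloor\kappa T\rfloor$ and $\xi_t=e^{-\nu M_j(t)}+1/T$ to the event $\mathcal E\cap\{\sum_{n\le t<\tau}\xi_t\le\varepsilon\}$. It gives $P^{\pi_T}_z(\mathcal E\mid h)\ge u/(4\bar u)$. Finally, $P^{\pi_T}_z(h)\ge u\mu^n$. ∎

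**Lemma A.5 (Exploration).** *Let $0<\alpha<\infty$ and let $\pi$ minimize $D_\infty$. There are $r_0\ge1$ and $\rho_0>0$ such that $\pi(a\mid h)\ge\rho_0$ for all $a$ whenever $\min_cZ_c(h)\ge r_0$.*

*Proof.* Suppose $\pi(a\mid h)<\rho_0<1/2$, and let $j$ maximize $S_j(h)$. After $h$, use the following mixture:

- with probability $1-2\rho_0$, follow $\pi$;
- with probability $\rho_0$, follow a uniformly random expert;
- with probability $\rho_0$, pull $a$ and then follow $\pi_j$.

The new limiting density in context $c$ is at least $Y_c=(1-2\rho_0)Z_c(\infty)+\rho_0Z_c(h)/K$. In the rest of the proof, $Z_c$ means $Z_c(h)$. By concavity and $U_c\le G(Z_c)$,

$$\mathbb E^c_c[G(Y_c)\mid h]\ge(1-2\rho_0)U_c+2\rho_0G\!\left(\tfrac{Z_c}{2K}\right)\ge U_c-2\rho_0Z_c\,g\!\left(\tfrac{Z_c}{2K}\right).$$

When the next arm is $a$, the density in context $j$ exceeds $Y_j$ by at least $d=\rho_0Z_j/\pi_j(a)$. Given this arm, $Y_j$ has mean at most $2d$, so $Y_j\le4d$ with probability at least $1/2$. The additional gain in context $j$ is therefore at least
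$$\tfrac12\pi_j(a)\,d\,g(5d)\ge\tfrac12\rho_0Z_j\,g(5\rho_0Z_j/q).$$
Optimality now forces

$$\ell_j\,g(5\rho_0Z_j/q)\le4\sum_c\ell_c\,g\!\left(\tfrac{Z_c}{2K}\right).$$

With $r_0=\max\{1,q/(5\rho_0)\}$, this implies $(q/(5\rho_0))^\alpha\le4KC^2(2K)^\alpha$. That is false for small $\rho_0$. ∎

### A.3 Proof of Theorem 5.1

Let $\pi$ be a minimizer. Once episodes are known to settle, the formula for the gap follows from bounded convergence.

**Step 1: Episodes settle when $0<\alpha<\infty$.** Fix $z$ and a large constant $A$. Start from a history $h$ with $Z_j(h)\ge1$ and $M_j(h)\ge2A$, and let $\tau$ be the first later time with $M_j<A$. We claim that

$$\mathcal E\in\mathcal F_\tau,\quad P^j_z(\mathcal E\mid h)\ge1-\tfrac1{8B}\quad\Longrightarrow\quad P^\pi_z(\mathcal E\mid h)\ge\tfrac12,\qquad B:=(2C^2)^{1/\alpha}.\tag{6}$$

To prove this, consider a walk $X=S_j-S_c$ under $P^j_z(\cdot\mid h)$. Choose $\nu'\in(0,\nu]$ with $\phi:=\mathbb Ee^{-\nu'(X_{t+1}-X_t)}\ne1$. For every $N\geq|h|$,

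$$(\phi-1)\,\mathbb E\sum_{|h|\le t<\tau\wedge N}e^{-\nu'X_t}=\mathbb Ee^{-\nu'X_{\tau\wedge N}}-e^{-\nu'X_{|h|}}=O(e^{-\nu'A}).$$

Since $X_t\ge A$ before $\tau$, summing over $c$ gives $\mathbb E\sum_{|h|\le t<\tau}e^{-\nu M_j(t)}=O(e^{-\nu A})$. This sum thus exceeds $\varepsilon=e^{-\nu A/2}$ with probability $O(\varepsilon)$.

Remove that exceptional event from $\mathcal E$, and apply Lemma A.3 with $u=Z_j(h)$, $b=1/4$ and $\xi_t=e^{-\nu M_j(t)}$. Lemma A.2 allows $\Lambda=C_1(u/4)^{-\alpha}$, and $s\ge u^{-\alpha}/(2C)$. So $\Lambda/s$ is bounded independently of $h$, and (6) follows for large $A$.

Now suppose $P^\pi_z(\bigcup_jF_j)<1$. Then, for some $n_0$, the event

$$\mathcal N=\Big\{Z_c\to\infty\text{ for all }c,\ \text{ and }\min_cZ_c(t)\ge r_0\text{ for all }t\ge n_0\Big\}$$

has positive probability. For reachable histories of length at least $n_0$, define

$$\psi(h)=P^\pi_z(\mathcal N^c\mid h),\qquad\psi_j=\min\big\{1,\ \inf\{\psi(h):M_j(h)\ge2A\}\big\}.$$

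By Lévy's zero–one law, $\psi(h_t)\to0$ almost surely on $\mathcal N$. Also, $\psi(h)=1$ whenever $\min_cZ_c(h)<r_0$.

Pulling $j$ and seeing the feedback that favors $j$ raises $M_j$ by a fixed amount. By Lemma A.5, each such step has probability bounded below unless we are already at a history with $\psi=1$. Hence there is $\rho_1>0$ such that

$$M_j(h)\ge-A\quad\Longrightarrow\quad\psi(h)\ge\rho_1\psi_j .\tag{7}$$

If all walks $S_j-S_c$ have positive drift, then for large $A$ we may apply (6) to $\{\tau=\infty\}\cap F_j$, which gives $\psi_j\ge1/2$. In particular, $\psi_z\ge1/2$ always holds. There are three cases.

- *Suppose $\alpha I_{\rm act}>I_{\rm obs}$.* Then $\psi_j\ge1/2$ for all $j$. Every history has some $M_j\ge0$, so (7) bounds $\psi$ away from $0$.
- *Suppose $\alpha I_{\rm act}\le I_{\rm obs}$ and $\alpha\lambda>\omega$.* Let $j\ne z$. Under $P^j_z$, the walk $S_j-S_z$ almost surely falls below $A$. The other walks never do, with probability tending to $1$ as $A$ grows. By (6), the learner reaches a history with $M_z\ge-A$ with probability at least $1/2$. Thus $\psi_j\ge\rho_1/4$, and (7) again bounds $\psi$ away from $0$.
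- *Suppose $\alpha\lambda\le\omega$.* Let $n_c(t)$ count the pulls of arm $c$. The martingale strong law gives $S_z-S_c=(\alpha\lambda+\omega)n_z+(\omega-\alpha\lambda)n_c+o(t)$. On $\mathcal N$, Lemma A.5 gives $\liminf n_z/t\ge\rho_0$. So $M_z\to\infty$, and eventually $\psi(h_t)\ge\rho_1/2$.

Each case contradicts $\psi(h_t)\to0$ on $\mathcal N$.

**Step 2: Episodes settle for total variation.** Here $G(x)=2\min(x,1)-1$. We show that $m\le\bar e:=\sum_ce_c$. This gives $P^\pi_z\le\sum_cP^c_z$, so episodes settle.

Otherwise, take a shortest $ha$ with $m(ha)>\bar e(ha)$. Since $m(h)\le\bar e(h)$, another arm $a'$ has $m(ha')<\bar e(ha')$. Replace $m$ by $(1-\eta)m+\eta\bar e$ from $ha'$ onward, and by $y\bar e$ from $ha$ onward, choosing $y$ to preserve the total weight. For small $\eta>0$ we have $y\ge1$, so nothing is lost after $ha$.

After $ha'$ the objective strictly improves unless, for every $c$, $Z_c(\infty)\ge1$ holds there $P^c_c$-almost surely. In that case, conditional expectations give $m\ge\max_ce_c$ at every extension of $ha'$. Fix a feedback sequence and sum this inequality over all sequences of $k$ further arms. As $k\to\infty$, arm frequencies separate the experts, so the sum of $\max_ce_c$ tends to $\bar e(ha')$. Thus $m(ha')\ge\bar e(ha')$, a contradiction.

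**Step 3: Latching above the boundary.** For total variation, choose $\beta>I_{\rm obs}/I_{\rm act}$. Lemma A.2 gives (H2) with $T=\infty$. The inequalities $W_n\ge W_\infty\ge G(1/K)$ give (H1). Lemma A.4 with $\mathcal E=F_j$ then yields $P^\pi_z(F_j)>0$ for some $j\ne z$.

**Step 4: No latching on or below the boundary, for $0<\alpha<\infty$.** Let $j\ne z$. Almost surely on $F_j$, we have $Z_z\to\infty$ and $P^\pi_z(F_z\mid h_t)\to0$. By (2) and Jensen's inequality, eventually $U_z\le G(Z_z/(2K))$. Then (4) with uniform $\theta$ gives

$$w_z\left[G\!\left(\tfrac{Z_z}K\right)-G\!\left(\tfrac{Z_z}{2K}\right)\right]\le\sum_{c\ne z}w_c\left[G(Z_c)-G\!\left(\tfrac{Z_c}K\right)\right].$$

Hence $\ell_z\,g(Z_z/K)\le2K\sum_{c\ne z}\ell_c\,g(Z_c/K)$. Once $Z_z\ge K$, this implies $M_z\le\log(2K^2C^2)$.

Under $P^j_z$, however, $S_z-S_j$ is a nondegenerate walk with nonnegative drift, and every other $S_z-S_c$ has drift $2q\omega>0$. So $\limsup M_z=\infty$ almost surely under $P^j_z$. By (2), $P^\pi_z(F_j)=0$. Together with Step 1, this gives $P^\pi_z(F_z)=1$ and $P^\pi_z\ll P^z_z$.

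**Step 5: Reverse KL.** Consider posterior sampling, $\pi^{\rm on}(\cdot\mid h)=\sum_c\ell_c\pi_c/\sum_c\ell_c$. By convexity,

$$\mathrm{KL}\big(\pi^{\rm on}(\cdot\mid h)\,\|\,\pi_z\big)\le I_{\rm act}\sum_{c\ne z}\sqrt{\ell_c/\ell_z}.$$

This policy always pulls $z$ with probability at least $q$. In context $z$, each step therefore multiplies the mean of each summand by at most $1-q\big(1-2\sqrt{\epsilon_{\rm obs}(1-\epsilon_{\rm obs})}\big)<1$. The chain rule and joint convexity give $D_\infty(\pi^{\rm on})<\infty$.

A minimizer thus has uniformly integrable $L_t$, so $P^\pi_z\ll\sum_cP^c_c$. For $c\ne z$, the law $P^c_c$ is carried by $\{\ell_c/\ell_z\to\infty\}$. This event is $P^\pi_z$-null, because $\ell_c/\ell_z$ is a nonnegative $P^\pi_z$-martingale. So $P^\pi_z\ll P^z_z$, and the episode settles on $z$. ∎

### A.4 Proof of Theorem 5.3

Fix $b\in(0,1/2)$, and take $\beta=1$ for total variation. Consider a first step $h=(j,o)$ with $\pi(j\mid\emptyset)\ge b$. Put $u=(1-b)\pi(j\mid\emptyset)\in[b/2,1-b]$, so that $u/Z_j(h)=(1-b)p$.

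Choose $B>1$ with $g(Bb/2)\le g(1-b)/2$. In Lemma A.3 we then have $s\ge g(1-b)/2$, and we may take $\Lambda=C_1(b^2/2)^{-\beta}$ with $\xi_t=e^{-\nu M_j(t)}$. None of these constants depends on $\epsilon_{\rm exp}$.

Let $\mathcal E=F_j\cap\{n_j(t)\ge3t/4\text{ for all }t\ge1\}$. A union bound gives $P^j_z(\mathcal E^c\mid h)\le\sum_{t\ge1}2^t\epsilon_{\rm exp}^{t/4}\to0$. On $\mathcal E$,

$$M_j(t)\ge t\left(\frac{\beta\lambda}2-\left|\log\frac{1-\epsilon_{\rm obs}}{\epsilon_{\rm obs}}\right|\right).$$

Since $\lambda\to\infty$, the sum $\sum_{t\ge1}\xi_t$ tends to $0$ uniformly on $\mathcal E$. Lemma A.3 with $\tau=\infty$ yields $P^\pi_z(F_j\mid h)\ge(1-b)^2-o(1)$.

The first arms that we excluded have total probability at most $Kb$. Letting $b\to0$ proves the first claim. The second follows because the first arm is independent of $z$ and $p-q\to1$. ∎

### A.5 Proof of Theorem 5.4

**Part (a).** Let $D^*=\min D_\infty$. It suffices to treat subsequences along which $\pi_T$ converges pointwise to some $\pi$.

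First assume $\limsup D_T(\pi_T)\le D^*$, as holds for approximate minimizers of $D_T$. Then $D_n(\pi)\le D^*$ for every $n$, so $\pi$ minimizes $D_\infty$. Steps 4 and 5 above give $\mathbb E^EL^\pi_\infty=1$. We claim that

$$\mathcal E_T\in\mathcal F_T,\quad P^E(\mathcal E_T)\to1\quad\Longrightarrow\quad P^{\pi_T}(\mathcal E_T)\to1 .\tag{8}$$

For reverse KL, this follows from uniform integrability of $L^{\pi_T}_T$.

Otherwise, fix $u$ and take $H$ as in (5). For both $\Phi=sH$ and $\Phi=G-sH$, (3) gives
$$\limsup_T\mathbb E^E\Phi(L^{\pi_T}_T)\le\lim_n\mathbb E^E\Phi(L^\pi_n)=\mathbb E^E\Phi(L^\pi_\infty).$$
By assumption, their sum satisfies $\liminf_T\mathbb E^EG(L^{\pi_T}_T)\ge\mathbb E^EG(L^\pi_\infty)$. So each of the two expectations converges to its bound. Since $H$ is bounded and $H(x)\le x$,

$$\liminf_TP^{\pi_T}(\mathcal E_T)\ge\mathbb E^EH(L^\pi_\infty)\ge\mathbb E^E\min(L^\pi_\infty,u).$$

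Letting $u\to\infty$ proves (8).

Apply (8) to the event that some $c$ satisfies both $|n_c(T)/T-p|\le T^{-1/4}$ and $\ell_c\ge T\max_{c'\ne c}\ell_{c'}$. In context $z$, Markov's inequality shows that some $c\ne z$ has $\ell_c\ge T\ell_z$ with probability at most $K/T$. Hence $n_z(T)/T\to p$ in probability, and the gap vanishes.

For $\bar D_T$, we have $\limsup\bar D_T(\pi_T)\le D^*$. The bound $(1-n/T)D_n\le\bar D_T$ again shows that $\pi$ is a minimizer. For $T'=\lfloor(1-\delta)T\rfloor$,

$$T\bar D_T\ge(T'-n)D_n+(T-T')D_{T'}.$$

Letting $T\to\infty$ and then $n\to\infty$ gives $\limsup D_{T'}(\pi_T)\le D^*$. Apply the first case at horizon $T'$, and let $\delta\to0$.

**Part (b).** It suffices to check (H1) and (H2). Lemma A.4 then applies to the event that $z$ receives at most a $q+T^{-1/4}$ fraction of the first $\lfloor\kappa T\rfloor$ pulls, and the context $z$ has prior probability $1/K$. Below, constants may depend on the instance, but not on $T$ or the history.

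*The objective $D_T$.* By Lemma A.1, $\pi_T$ maximizes $W_T$ up to $O(e^{-\gamma T})$. Comparing with a uniformly random expert gives (H1). The proof of Lemma A.2, with $T$ in place of $\infty$, gives

$$\Delta_j(t)\le C_1Z_j^{1-\beta}e^{-\nu M_j}+O(e^{-\gamma T}\mu^{-t}).$$

This implies (H2) for small $\kappa_0$.

*The objective $\bar D_T$ for Jensen–Shannon.* Here $\beta=1$, $g(y)\le1/y$, and $G''(y)=-1/(y(1+y))$. Lemma A.1 gives $\sum_{i\le T}W_i(\pi_T)\ge TG(1/K)-O(1)$. Since $W_i$ is nonincreasing and at most $G(1)$, (H1) follows.

For (H2), set $x_0=1/(8K)$, $c_0=x_0/(4+8x_0)$ and $k=\lfloor c_0T/4\rfloor$. Let $\tilde R_c(i)=R_c(i)$ for $i\le k$, and $\tilde R_c(i)=1$ for $i>k$. By Lemma A.1, $\pi_T$ maximizes
$$\sum_{i\le T}\sum_c\mathbb E^c_cG\big(Z_c(i)\tilde R_c(i)\big)$$
up to $O(e^{-\gamma k})$.

Fix $h$ of length $t<\kappa_0T<k$ with $x:=Z_j(h)\ge x_0$ and $M:=M_j(h)\ge0$. Use the comparison policy of Lemma A.2 with $\eta=\frac12e^{-M/2}$. For every $R>0$, the bound $g(y)\le1/y$ gives

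$$G(Z_c(i)R)-G(\theta_cZ_c(h)R)\le\frac{Z_c(i)}{\theta_cZ_c(h)},\qquad G(xR)-G(\theta_jxR)\le2\eta .$$

For $c\ne j$, the first bound has conditional $P^c_c$-mean $K/\eta$, and $w_c/w_j\le e^{-M}$. Write $\mathbb E$ for $\mathbb E^j_j[\,\cdot\mid h]$. For small $\kappa_0$ and large $T$, the optimization error divided by $w_j\ge\mu^t$ is at most $1$. So the comparison gives

$$\sum_{i=t+1}^T\mathbb E\big[G(Z_j(i)\tilde R_j(i))-G(x\tilde R_j(i))\big]\ge-O(Te^{-M/2})-1 .\tag{9}$$

To bound the left side from above, let $\chi(y)=yg(y)\in[0,1]$ and define

$$Y=Z_j(k)/x,\qquad\Psi=\sum_{i=t+1}^k\chi(xR_j(i)),\qquad\Gamma=G(x)-\mathbb EG(xY)\ge\Delta_j(h).$$

Each term of (9) with $i>k$ is at most $-\Gamma$. By the tangent inequality and the martingale property, the terms with $i\le k$ sum to at most $\mathbb E[(Y-1)\Psi]$. Since $\mathbb EY=1$,

$$(T-k)\Gamma\le\mathbb E[(Y-1)(\Psi-\mathbb E\Psi)]+O(Te^{-M/2})+1 .\tag{10}$$

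On $(0,2]$, the function $y\mapsto G(xy)$ has second derivative at most $-2c_0$. With concavity, this gives $\Gamma\ge c_0\,\mathbb E\min\{(Y-1)^2,|Y-1|\}$. For all real $y$ and $|v|\le k$, we also have
$$yv\le\frac{c_0T}4\min(y^2,|y|)+\frac{v^2}{c_0T}.$$
The expectation in (10) is therefore at most $T\Gamma/4+\operatorname{Var}(\Psi)/(c_0T)$. If $\operatorname{Var}(\Psi)=O(T)$, we conclude that $\Delta_j(h)=O(e^{-M/2}+1/T)$. This is (H2), since $x\ge x_0$.

It remains to bound the variance. Write $R_j=(1+X)/(1+X')$, where $X=\sum_{c\ne j}\ell_c/\ell_j$ and $X'=\sum_{c\ne j}w_c/w_j$. Under $P^j_j$ the future steps are independent, and resampling one of them changes each later $X$ and $X'$ by a bounded factor. Since $0\le y\chi'(y)\le1/(1+y)$, each summand of $\Psi$ changes by at most

$$O\!\left(\frac{\min(X,1)+\min(X',1)}{1+R_j}\right)=O\big(\min(X,1/X)+\min(X',1)\big).$$

So $\Psi$ changes by $O\big(\sum_{c\ne j}(V_c+V'_c)\big)$, where

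$$V_c=\sum_{i>t}e^{-|\log(\ell_c(i)/\ell_j(i))|},\qquad V'_c=\sum_{i>t}\min\{1,w_c(i)/w_j(i)\}.$$

The walk $\log(\ell_c/\ell_j)$ has bounded increments and negative drift. Its expected number of visits to any unit interval is therefore bounded, uniformly in its starting point. This bounds $\mathbb EV_c$ uniformly, and the Markov property then bounds $\mathbb EV_c^2$.

The walk $\log(w_c/w_j)$ starts at or below $0$ and has negative drift. By Hoeffding's inequality, the summands of $V'_c$ decay geometrically in $L^2$.

Each resampling thus changes $\Psi$ by $O(1)$ in mean square. The Efron–Stein inequality bounds the variance by half the sum of these mean squares. Hence $\operatorname{Var}(\Psi)=O(k)=O(T)$. ∎
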